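\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\opt}{^\star}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
{\Large Approximate Proximal Point Methods on Nonsmooth Losses:\\
Asymptotic Normality, Constraints, and Sharp Stepsize Thresholds}
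\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Asi and Duchi proved that averaged model-based stochastic methods are
asymptotically normal with optimal covariance when each sampled loss is smooth
and the solution is interior. We prove asymptotic normality for the same family
of methods with nonsmooth convex losses, active constraints, and regularizers,
and we determine which stepsizes $\alpha_k\propto k^{-\beta}$, $\frac12<\beta<1$,
guarantee it. When subgradients have $p$ moments, the necessary and sufficient
condition is $\beta\ge p/(2p-2)$. For interior solutions with nonsingular
gradient covariance, it is $\beta\ge(p-1)/(2p-3)$. Below these thresholds, the
averaged proximal point and truncated methods can miss the $k^{-1/2}$ rate by a
polynomial factor, even when the population objective is locally quadratic.
\end{abstract}

\section{Introduction}

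We study the limiting distribution of model-based methods for the problem
\begin{equation}\label{eq:problem}
\text{minimize}~~\Phi(x)=F(x)+\varphi(x)\quad\text{subject to}~~x\in\X,
\qquad F(x)=\E[f(x;S)].
\end{equation}
Here $S$ has law $P$, the set $\X\subset\R^n$ is closed and convex, and the
losses $f(\cdot;s)$, their mean $F$, and the regularizer $\varphi$ are finite
convex functions on $\R^n$. We write $x\opt$ for a solution.

The \textsc{aProx} methods of Asi and Duchi~\cite{AD} start from $x_1\in\X$, draw
independent samples $S_k\sim P$, and set
\begin{equation}\label{eq:iteration}
x_{k+1}=\argmin_{x\in\X}\Big\{f_{x_k}(x;S_k)+\varphi(x)
+\frac{1}{2\alpha_k}\norm{x-x_k}^2\Big\}.
\end{equation}
(Their paper takes $\varphi=0$.) The model $f_x(\cdot;s)$ is subject to two
conditions.
\begin{enumerate}[label=(C.\roman*),leftmargin=*]
\item\label{c1} The function $f_x(\cdot;s):\R^n\to\R$ is convex.
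\item\label{c2} We have $f_x(\cdot;s)\le f(\cdot;s)$, with equality at $x$.
\end{enumerate}
Throughout, $\alpha_k=\alpha_0k^{-\beta}$ with $\alpha_0>0$ and
$\beta\in(\frac12,1)$, and $\bar x_k=\frac1k\sum_{i=1}^kx_i$.

The optimality theorem of \cite[Theorem~2]{AD} states that, for any such model
whose iterates stay bounded,
\begin{equation}\label{eq:ad}
\sqrt k(\bar x_k-x\opt)\xrightarrow{d}
\mathsf N\big(0,\nabla^2F(x\opt)^{-1}\Sigma\nabla^2F(x\opt)^{-1}\big),
\qquad\Sigma=\operatorname{Cov}(\nabla f(x\opt;S)).
\end{equation}
It requires each loss to have a Lipschitz gradient on a common neighborhood of
$x\opt$, and its proof treats the constraint as inactive. This excludes absolute,
quantile, and hinge losses, for which proximal and truncated updates are
especially simple. The difficulty is that a nonlinear model can shorten any step
that crosses a kink of the loss. The resulting error in the gradient is large
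on that step, and it does not have mean zero.

We show that smoothness of the mean $F$ controls this error, to an extent
determined by the moments of the subgradients. Our assumptions on the losses are
the following.

\begin{assumption}\label{a:mean}
There is an open ball $U$ centered at $x\opt$ such that
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $f(\cdot;s)$ is $G(s)$-Lipschitz on $U$, where $\E[G(S)^2]<\infty$;
\item $F$ has a Lipschitz gradient on $U$, is twice differentiable at $x\opt$, and
\begin{equation}\label{eq:remainder}
\nabla F(x)=\nabla F(x\opt)+\nabla^2F(x\opt)(x-x\opt)+O(\norm{x-x\opt}^2).
\end{equation}
\end{enumerate}
\end{assumption}

\begin{assumption}[with exponent $p\in[2,\infty)$]\label{a:jump}
There are functions $J,L\ge0$ with $\E[L(S)^2]<\infty$ and
$\E[J(S)G(S)^{p-1}]<\infty$ such that
\[
\norm{g-g'}\le J(s)+L(s)\norm{x-x'}
\quad\text{for }x,x'\in U,\ g\in\partial f(x;s),\ g'\in\partial f(x';s).
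\]
\end{assumption}

The function $J$ bounds the jumps of the gradient. Taking $J=2G$ and $L=0$ shows
that Assumption~\ref{a:jump} holds for \emph{arbitrary} convex losses with
$\E[G^p]<\infty$. In particular, it is automatic for $p=2$. The smooth losses
of~\cite{AD} have $J=0$ and satisfy it for every $p$. The
expansion~\eqref{eq:remainder} is also used in the proof in~\cite{AD}; see
Example~\ref{ex:c2}. We obtain three results.

\begin{enumerate}[leftmargin=*]
\item In Section~\ref{sec:general}, we show that every convergent
method~\eqref{eq:iteration} has asymptotically normal averages when
$\beta\ge\frac{p}{2p-2}$. The solution may lie on a curved face of $\X$ or at a
kink of $\varphi$. For smooth losses and interior solutions, we
recover~\eqref{eq:ad} for all $\beta$.
\item In Section~\ref{sec:nonsingular}, we show that $\beta\ge\frac{p-1}{2p-3}$
suffices for interior solutions with $\Sigma\succ0$. The noise then keeps the
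iterates from lingering near any one kink.
\item In Section~\ref{sec:sharp}, we show that neither threshold can be lowered,
for any $p\ge2$, even for the proximal point and truncated methods. When $p=2$,
no $\beta<1$ gives a guarantee.
\end{enumerate}

\subsection{Related work}

Polyak and Juditsky~\cite{PJ} established the efficiency of averaged stochastic
gradient methods. Because subgradient steps are unbiased, that theory also reaches
nondifferentiable losses, as in the work of Cardot, C\'enac, and Zitt~\cite{CCZ}
on the geometric median. Haberman~\cite{Ha} and Niemiro~\cite{Ni} showed that
convexity can replace smoothness of the losses in the asymptotics of empirical
minimizers. Our thresholds describe how far this principle extends to implicit
updates.

Stochastic model-based methods were developed in~\cite{DR18,DD,AD}. A sequel
to~\cite{AD} proves stability of truncated models under polynomial
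growth~\cite{AD2}, and it keeps the smoothness assumption for asymptotic
normality. Toulis and Airoldi~\cite{TA} and Lee, Lee, and Won~\cite{LLW} study
limit laws and inference for the proximal point method, again with smooth losses
and no active constraints. Chen et al.~\cite{CFTZ} show that Moreau smoothing can
shift the limit law of sample average approximation. That bias is related to ours,
since a proximal step is a gradient step on a Moreau envelope. Their setting is
offline, with sub-Gaussian covariates.

For constrained problems, Duchi and Ruan~\cite{DR21} identified the optimal
covariance. Davis, Drusvyatskiy, and Jiang~\cite{DDJ} showed that averaged
forward--backward methods attain it along an active manifold. We take our
geometric assumption from~\cite{DDJ}, along with the idea of following the
projections of the iterates onto the manifold. Their theory includes nonconvex
problems and variational inequalities, which ours does not. In their updates the
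sample enters as additive mean-zero noise, so the modeling bias studied here does
not arise.

\paragraph{Notation}
Norms are Euclidean, $t_+=\max\{t,0\}$, $t_-=(-t)_+$, and $N_\X(x)$ is the normal
cone. We let $f'(x;s)$ be the least-norm element of $\partial f(x;s)$, and $\E_k$
the expectation given $S_1,\dots,S_{k-1}$. Models may depend measurably on $k$ and
on the past. Constants $c,C\in(0,\infty)$ are nonrandom, do not depend on the
iteration, and may change between lines.

\section{Methods}\label{sec:methods}

Our positive results cover every model satisfying \ref{c1}--\ref{c2}, including
bundle models. Three models from~\cite{AD} will serve as examples.

\paragraph{Linear model:}
The choice $f_x(y;s)=f(x;s)+\ip{f'(x;s)}{y-x}$ gives the stochastic subgradient
method.

\paragraph{Proximal model:}
The choice $f_x(y;s)=f(y;s)$ gives the stochastic proximal point method.

\paragraph{Truncated model:}
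For losses with infimum zero, take $f_x(y;s)=(f(x;s)+\ip{f'(x;s)}{y-x})_+$. When
$\X=\R^n$ and $\varphi=0$, this gives a subgradient step with stepsize
$\min\{\alpha_k,f(x_k;S_k)/\norm{f'(x_k;S_k)}^2\}$.

\medskip
To see the source of the bias, let $\X=\R^n$, $\varphi=0$, and
$f(x;S_k)=w\,z(x)_+$, where $w>0$ and $z$ is affine and nonconstant. The proximal
and truncated models both give
\begin{equation}\label{eq:hinge}
x_{k+1}=x_k-\alpha_k\min\Big\{w,\frac{z(x_k)_+}{\alpha_k\norm{\nabla z}^2}\Big\}\nabla z.
\end{equation}
The update stops at the kink. Steep losses reach their kinks more often, and they
lose more of their gradient when they do.

Our theorems assume that $x_k\to x\opt$ almost surely, which known results supply.
Suppose that $x\opt$ is unique and that the second moments of all measurable
subgradient selections are bounded on bounded subsets of $\X$. Then almost surely
bounded iterates converge almost surely to $x\opt$ \cite[Proposition~1]{AD}, and
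the iterates of the proximal model are almost surely bounded
\cite[Theorem~1 and Corollary~3.2]{AD}. These statements apply to
\eqref{eq:iteration} because $f_x+\varphi$ is a model of $f+\varphi$.

\section{Asymptotic normality}

\subsection{Nonsmooth losses and active constraints}\label{sec:general}

We first describe the geometry at the solution. For a submanifold $\M$ of $\R^n$,
let $\pi(x)$ be the point of $\M$ nearest to $x$, let $\Pi_y$ be the orthogonal
projection onto the tangent space at $y\in\M$, and let $\nabla_\M$ be the
Riemannian gradient. Write $\Pi=\Pi_{x\opt}$, and let $\mathcal T$ be its range.

\begin{assumption}\label{a:manifold}
There is a $C^3$ embedded manifold $\M\subset\X$ containing $x\opt$, on which
$\varphi$ is $C^3$, such that the following hold for $x\in\X$ and $y\in\M$ near
$x\opt$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\Phi(x)-\Phi(\pi(x))\ge\mu\dist(x,\M)$ for a constant $\mu>0$.
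\item $\norm{\Pi_y\nu-\nabla_\M\varphi(y)}\le C(1+\norm\nu)\norm{x-y}$ for all
$\nu\in\partial\varphi(x)+N_\X(x)$.
\item The Riemannian Hessian $H:\mathcal T\to\mathcal T$ of $\Phi|_\M$ at $x\opt$
is positive definite.
\end{enumerate}
\end{assumption}

Parts (i) and (ii) are the sharpness and strong (a)-regularity conditions
of~\cite[Section~2.3]{DDJ}. Neither involves the individual losses. By the
\emph{interior case} we mean that $\varphi=0$, $x\opt\in\operatorname{int}\X$, and
$\nabla^2F(x\opt)\succ0$. There Assumption~\ref{a:manifold} holds with $\M$ an
open ball and $H=\nabla^2F(x\opt)$.

Put $H^\dagger=H^{-1}\Pi$. Under Assumption~\ref{a:mean}, the gradient
$\nabla f(x\opt;S)$ exists almost surely (Lemma~\ref{l:modulus}), so $\Sigma$ is
well defined. We prove the following theorem in Appendix~\ref{app:general}.

\begin{theorem}\label{t:general}
Let Assumptions~\ref{a:mean}--\ref{a:manifold} hold, and let
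\[
\frac{p}{2p-2}\le\beta<1.
\]
Suppose the iterates~\eqref{eq:iteration} use models satisfying
\ref{c1}--\ref{c2} and converge almost surely to $x\opt$. Then
\begin{equation}\label{eq:linear}
\sqrt k(\bar x_k-x\opt)
=-\frac{H^\dagger}{\sqrt k}\sum_{i=1}^k\big(\nabla f(x\opt;S_i)-\nabla F(x\opt)\big)+o_P(1)
\xrightarrow{d}\mathsf N(0,H^\dagger\Sigma H^\dagger).
\end{equation}
\end{theorem}

This covariance is the one shown in~\cite{DR21,DDJ} to be locally minimax optimal
for smooth losses. In the interior case it is also that of the empirical minimizer
for nonsmooth losses~\cite{Ha,Ni}. Letting $p\to\infty$ removes the restriction on
$\beta$.

\begin{corollary}\label{cor:all}
Let Assumptions~\ref{a:mean} and~\ref{a:manifold} hold, and let $x_k\to x\opt$
almost surely. Suppose either that $G(S)$ has moments of all orders, or that
$\nabla f(\cdot;s)$ is $L(s)$-Lipschitz on $U$ with $\E[L^2]<\infty$. Then
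\eqref{eq:linear} holds for every model and every $\beta\in(\frac12,1)$.
\end{corollary}

\begin{example}[Absolute loss regression]
Let $f(x;(a,b))=|\ip ax-b|$. Suppose the conditional densities of $b$ given $a$
are uniformly bounded and uniformly Lipschitz, and that $\E\norm a^p<\infty$ for
some $p\ge3$. Then $F$ has a Lipschitz Hessian, and Assumptions~\ref{a:mean}
and~\ref{a:jump} hold with $G=\norm a$. For Gaussian or bounded covariates, the
moment condition of Corollary~\ref{cor:all} holds. The same reasoning covers
quantile losses.
\end{example}

\begin{example}[Constraints and penalties]
Let $\varphi=0$, and let $\X$ be defined by finitely many convex $C^3$
inequalities $c_j\le0$. Suppose the constraints active at $x\opt$ have independent
gradients and positive multipliers $\lambda_j$, and let $\M$ be their common zero
set near $x\opt$. With $d=\dist(x,\M)$ and sums over active constraints,
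\[
F(x)-F(\pi(x))=\sum_j\lambda_j|c_j(x)|+o(d),\qquad d\le C\sum_j|c_j(x)|,
\]
which gives Assumption~\ref{a:manifold}(i). Each $\nu\in N_\X(x)$ is a combination
of the $\nabla c_j(x)$ with coefficients $O(\norm\nu)$, and $\Pi_y\nabla c_j(y)=0$,
which gives (ii). Part (iii) asks that the Hessian of the Lagrangian be positive
definite on $\mathcal T$.

For $\X=\R^n$ and $\varphi=\lambda\norm\cdot_1$, parts (i) and (ii) hold on the
coordinate subspace of the support of $x\opt$, provided
$|\partial_jF(x\opt)|<\lambda$ off that support.
\end{example}

The proof of Theorem~\ref{t:general} rests on one observation. The error in
linearizing a convex loss is nonnegative, so a bound on its mean is a bound on its
size. Smoothness of $F$ therefore limits the expected change in the subgradient of
any model over a distance $r$ to $O(r)$. Samples with $G\le T$ then contribute a
bias $O(\alpha_kT)$, and the jumps of the remaining samples contribute
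$o(T^{1-p})$. Balancing these terms gives $o(\alpha_k^{1-1/p})$.

\subsection{Nonsingular noise}\label{sec:nonsingular}

The preceding estimate allows $x_k$ to sit wherever the bias is largest. When
$\Sigma\succ0$, the iterates spread over a region of width $\sqrt{\alpha_k}$, and
a smaller exponent suffices.

\begin{theorem}\label{t:nonsingular}
In the interior case, let Assumptions~\ref{a:mean} and~\ref{a:jump} hold, let
$\Sigma\succ0$, and let
\[
\frac{p-1}{2p-3}\le\beta<1.
\]
If the iterates~\eqref{eq:iteration} use models satisfying \ref{c1}--\ref{c2} and
converge almost surely to $x\opt$, then \eqref{eq:linear} holds.
\end{theorem}

For $p=3$ the threshold drops from $\frac34$ to $\frac23$, and for $p=4$ from
$\frac23$ to $\frac35$. The noise need not have a density. The proof, in
Appendix~\ref{app:nonsingular}, uses a smoothed copy of each fixed loss as a
Lyapunov function to bound the time spent near its kinks. We do not know whether
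the smaller threshold persists under active constraints.

\section{Sharpness of the thresholds}\label{sec:sharp}

Both restrictions on $\beta$ are necessary for a guarantee over the corresponding
class of problems. We prove the next theorem in Appendix~\ref{app:lower}.

\begin{theorem}\label{t:lower}
Let $p\ge2$ and $\beta\in(\frac12,1)$. In each of the cases
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\beta<\frac{p-1}{2p-3}$, with $n=1$,
\item $\beta<\frac{p}{2p-2}$, with $n=2$,
\end{enumerate}
there is a problem with $\X=\R^n$ and $\varphi=0$ that has the following
properties. Each loss has infimum zero, $\E[G^p]<\infty$, and $F$ is a strictly
convex quadratic near $x\opt$. In case (a), $\Sigma>0$. For both the proximal and
truncated models, and any $x_1$ and $\alpha_0$, we have $x_k\to x\opt$ almost
surely, but there are $c>0$ and $\kappa<\frac12$ with
\[
\liminf_{k\to\infty}\P\big(\norm{\bar x_k-x\opt}\ge ck^{-\kappa}\big)>0.
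\]
\end{theorem}

On these same problems the linear model has no bias, and
Proposition~\ref{p:expansion} below gives \eqref{eq:linear} for it at every
$\beta$. Thus the shortened steps that make accurate models stable can cost
statistical efficiency under heavy tails.

Finally, we explain the presence of~\eqref{eq:remainder}. The statement
in~\cite{AD} assumes only $F\in C^2$, while its proof
uses~\eqref{eq:remainder}. Some condition beyond $C^2$ is needed even for smooth
losses.

\begin{example}\label{ex:c2}
Let $h$ be an even $C^1$ function, nondecreasing in $|x|$, with $|h'|\le\frac12$
and $h(x)=|x|/\log(1/|x|)$ near zero. Let $F'(x)=x+h(x)$ and $f(x;s)=F(x)+sx$,
with $S$ a uniform sign. Then $F$ is $C^2$ and $\frac12\le F''\le\frac32$. For the
stochastic gradient method, however, $\sqrt k\,\bar x_k$ is not tight for any
$\beta\in(\frac12,1)$. See Appendix~\ref{app:c2}.
\end{example}

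\appendix

\section{Proof of Theorem~\ref{t:general}}\label{app:general}

We first bound the step length and the change in a model's subgradient. We then
write a recursion for the tangential part of the iterates and isolate its bias.
Summing the recursion gives an expansion valid for all $\beta$, which we use in
all three theorems.

Translate so that $x\opt=0$. Replace $J$ by $\min\{J,2G\}$, and then add a
constant to $G$ so that $G\ge1$ and $f(\cdot;s)+\varphi$ is also $G(s)$-Lipschitz
on $U$. The assumptions continue to hold. Write $G_k=G(S_k)$ and
$\Delta_k=x_{k+1}-x_k$.

\subsection{Two estimates for models}

The first lemma is \cite[Lemmas~3.4 and~A.5]{AD}. We include its short proof.

\begin{lemma}\label{l:step}
For some subgradient $g$ of $f(\cdot;S_k)+\varphi$ at $x_k$, we have
$\norm{\Delta_k}\le\alpha_k\norm g$ and, for all $y\in\X$,
\[
\norm{x_{k+1}-y}^2\le\norm{x_k-y}^2
-2\alpha_k\big[f(x_k;S_k)+\varphi(x_k)-f(y;S_k)-\varphi(y)\big]+\alpha_k^2\norm g^2 .
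\]
If $x_k\in U$, then $\norm g\le G_k$.
\end{lemma}
\begin{proof}
Let $m=f_{x_k}(\cdot;S_k)+\varphi$ and $g\in\partial m(x_k)$. By \ref{c2}, $g$ is
a subgradient of $f(\cdot;S_k)+\varphi$ at $x_k$. Strong convexity of the
subproblem gives
\[
2\alpha_km(x_{k+1})+\norm{\Delta_k}^2+\norm{x_{k+1}-y}^2\le2\alpha_km(y)+\norm{x_k-y}^2.
\]
Substitute $m(x_{k+1})\ge m(x_k)-\norm g\norm{\Delta_k}$. Taking $y=x_k$ gives the
first claim. The second follows from \ref{c2} and
$2\alpha_k\norm g\norm{\Delta_k}-\norm{\Delta_k}^2\le\alpha_k^2\norm g^2$.
\end{proof}

For $r>0$, define
\[
D(x,z;s)=f(x+z;s)-f(x;s)-\ip{f'(x;s)}z,\qquad
\omega(x,r;s)=\frac1r\max_{\norm z\le2r}D(x,z;s).
\]
The function $D(x,\cdot;s)$ is convex, nonnegative, and zero at the origin, so
$\omega$ is nondecreasing in $r$. The next lemma replaces the smooth gradient
comparison that \cite[Lemma~A.4]{AD} derives from~\cite{DDP}.

\begin{lemma}\label{l:modulus}
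Suppose $U$ contains the closed ball of radius $2\sqrt n\,r$ about $x$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $f(\cdot;S)$ is almost surely differentiable at $x$, and
$\E[f'(x;S)]=\nabla F(x)$.
\item $\omega(x,r;s)\le\min\{4G(s),\,2J(s)+4L(s)r\}$ and $\E[\omega(x,r;S)]\le Cr$.
\item If $f(\cdot;s)$ is differentiable at $x$ and $\norm{x'-x}\le r$, then every
model and every $h\in\partial f_x(x';s)$ satisfy
$\norm{h-f'(x;s)}\le\omega(x,r;s)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The directional derivatives of $f(\cdot;S)$ at $x$ along opposite coordinate
vectors $\pm e_j$ have a nonnegative sum. By dominated convergence and
differentiability of $F$, this sum has mean zero. Hence all partial derivatives
exist almost surely, which for a convex function implies differentiability.
Dominated convergence also identifies the mean gradient.

(b) The first bound follows from $D(x,z;s)\le\ip{f'(x+z;s)-f'(x;s)}z$. For the
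second, the ball of radius $2r$ lies in the convex hull of the $2n$ points
$z_j=\pm2\sqrt n\,re_j$. Thus $r\omega(x,r;s)\le\sum_jD(x,z_j;s)$, and
\[
\E[D(x,z_j;S)]=F(x+z_j)-F(x)-\ip{\nabla F(x)}{z_j}\le Cr^2.
\]

(c) Let $g=f'(x;s)$. Conditions \ref{c1}--\ref{c2} give $\partial f_x(x;s)=\{g\}$,
so $m(z)=f_x(x+z;s)-f(x;s)-\ip gz$ satisfies $0\le m\le D(x,\cdot;s)$. For every
unit vector $e$,
\[
r\ip{h-g}e\le m(x'-x+re)-m(x'-x)\le r\,\omega(x,r;s).\qedhere
\]
\end{proof}

\subsection{The tangential recursion}

Since $\M$ is $C^3$, the maps $\pi$ and $y\mapsto\Pi_y$ are $C^2$ near zero, and
the derivative of $\pi$ at $y\in\M$ is $\Pi_y$. Also $\nabla_\M\Phi(0)=0$. Applying
\eqref{eq:remainder} to $\nabla_\M\Phi(y)=\Pi_y\nabla F(y)+\nabla_\M\varphi(y)$,
we obtain for $y\in\M$ near zero
\begin{equation}\label{eq:geometry}
y=\Pi y+O(\norm y^2),\qquad\Pi\nabla_\M\Phi(y)=H\Pi y+O(\norm y^2).
\end{equation}
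Assumption~\ref{a:manifold}(i) and (iii) give, for $x\in\X$ near zero,
\begin{equation}\label{eq:growth}
\Phi(x)-\Phi(0)\ge\mu\dist(x,\M)+c\norm{\pi(x)}^2\ge c'\norm x^2.
\end{equation}

Using a cutoff, choose a $C^2$ map $\theta:\R^n\to\mathcal T$ with bounded first
and second derivatives that equals $\Pi\circ\pi$ near zero. In the interior case
take $\theta(x)=x$. Fix $\delta\in(0,\frac12)$ so that the closed ball of radius
$4\sqrt n\,\delta$ lies in $U$ and all the local statements above hold on it. Put
\[
\theta_k=\theta(x_k),\quad d_k=\dist(x_k,\M),\quad g_k=f'(x_k;S_k),\quad
g_k\opt=f'(0;S_k),\quad\xi_k=\Pi(g_k\opt-\nabla F(0)).
\]
On the event $\{\norm{x_k}\le\delta\}$, let $y_k=\pi(x_k)$ and define
\begin{align*}
\varepsilon_k&=\frac{\theta_k-\theta_{k+1}}{\alpha_k}-\Pi\big(\Pi_{y_k}g_k+\nabla_\M\varphi(y_k)\big),
&b_k&=\E_k[\varepsilon_k],\\
W_k&=\varepsilon_k+\Pi(\Pi_{y_k}g_k-g_k\opt),&\zeta_k&=W_k-\E_k[W_k],\\
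R_k&=\Pi\big(\Pi_{y_k}\nabla F(x_k)+\nabla_\M\varphi(y_k)\big)-H\theta_k,
&\omega_k&=\omega(x_k,\alpha_kG_k;S_k)\ind{\alpha_kG_k\le\delta}.
\end{align*}
Set these six variables to zero off that event. On the event, substitution gives
\begin{equation}\label{eq:recursion}
\theta_{k+1}=\theta_k-\alpha_k\big(H\theta_k+\xi_k+\zeta_k+b_k+R_k\big).
\end{equation}
The term $b_k$ is the bias. In the interior case,
$\varepsilon_k=-\Delta_k/\alpha_k-g_k$ and $W_k=-\Delta_k/\alpha_k-g_k\opt$.

\begin{lemma}\label{l:errors}
For all $k$ beyond a nonrandom index, the following hold on
$\{\norm{x_k}\le\delta\}$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\norm{R_k}+\norm{x_k-\theta_k}\le C(\norm{x_k}^2+d_k)$ and
$\norm{b_k}\le\E_k[\omega_k]+C(\alpha_k+d_k)$.
\item $\E_k[\omega_k]$ is bounded by a nonrandom sequence that is
$o(\alpha_k^{1-1/p})$.
\item $\E_k\norm{W_k}^2\le\chi(\norm{x_k}+\sqrt{\alpha_k})$, where $\chi$ is
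nonrandom, bounded, and nondecreasing, and $\chi(t)\to0$ as $t\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The first bound follows from \eqref{eq:geometry}, $\norm{y_k}\le2\norm{x_k}$,
and the Lipschitz continuity of $\nabla F$. For the second, we show that
\begin{equation}\label{eq:eps}
\norm{\varepsilon_k}\le\omega_k+C(\alpha_kG_k^2+d_kG_k).
\end{equation}
As $\norm{\Delta_k}\le\alpha_kG_k$ and $\theta$ has a Lipschitz derivative,
\[
\theta_{k+1}-\theta_k=\Pi\Pi_{y_k}\Delta_k+O\big(\alpha_kG_k(d_k+\alpha_kG_k)\big).
\]
It thus suffices to bound
$V=\Pi_{y_k}(-\Delta_k/\alpha_k-g_k)-\nabla_\M\varphi(y_k)$.

If $\alpha_kG_k>\delta$, then $\norm V\le CG_k\le C\alpha_kG_k^2/\delta$.
Otherwise, the optimality condition for \eqref{eq:iteration} gives
$-\Delta_k/\alpha_k=h+\nu$ with $h\in\partial f_{x_k}(x_{k+1};S_k)$ and
$\nu\in\partial\varphi(x_{k+1})+N_\X(x_{k+1})$. Since $S_k$ is independent of
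$x_k$, Lemma~\ref{l:modulus} gives $\norm{h-g_k}\le\omega_k\le4G_k$ almost surely,
and so $\norm\nu\le6G_k$. Assumption~\ref{a:manifold}(ii), applied to $x_{k+1}$
and $y_k$, yields $\norm V\le\omega_k+CG_k(d_k+\alpha_kG_k)$. This
proves~\eqref{eq:eps}.

(b) Let $\alpha_kT\le\delta$. On $\{G_k\le T\}$ we have
$\omega_k\le\omega(x_k,\alpha_kT;S_k)$. Lemma~\ref{l:modulus}(b) then gives
\[
\E_k[\omega_k]\le C\alpha_kT+2T^{1-p}\,\E\big[JG^{p-1}\ind{G>T}\big]+4\alpha_k\E[LG].
\]
Take $T=\epsilon\alpha_k^{-1/p}$ and divide by $\alpha_k^{1-1/p}$. The limit
superior of the right side is at most $C\epsilon$, and $\epsilon>0$ is arbitrary.

(c) Because $\theta$ is Lipschitz, $\norm{W_k}\le CG_k$. Lemma~\ref{l:modulus},
applied at $x=0$ to the proximal model, gives
$\E_k\norm{g_k-g_k\opt}\le C\norm{x_k}$. Together with \eqref{eq:eps}, part (b),
$d_k\le\norm{x_k}$, and $\norm{\Pi_{y_k}-\Pi}\le C\norm{x_k}$, this shows that
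$\E_k\norm{W_k}\le C(\norm{x_k}+\sqrt{\alpha_k})$. Hence, for every $T\ge0$,
\[
\E_k\norm{W_k}^2\le CT(\norm{x_k}+\sqrt{\alpha_k})+C\,\E[G^2\ind{G>T}].
\]
The infimum over $T$ defines $\chi$.
\end{proof}

\subsection{Localization and averaging}

For $\delta_0\in(0,\delta]$ and a large integer $K$, define
\[
\tau=\inf\{k\ge K:\norm{x_k}>\delta_0\},\qquad I_k=\ind{\tau>k}\quad(k\ge K).
\]
The variable $I_k$ is determined by $S_1,\dots,S_{k-1}$. Almost sure convergence
gives $\P(\tau=\infty)\to1$ as $K\to\infty$. To show that a sequence tends to zero
in probability, it therefore suffices to do so on $\{\tau=\infty\}$ for each large
$K$. From here on constants may depend on $K$ and $\delta_0$; those in
Lemma~\ref{l:errors} do not.

We use a standard recursion bound of Chung's type~\cite{Ch}. If $a_k,e_k\ge0$ are
finite and $a_{k+1}\le(1-c\alpha_k)a_k+\alpha_ke_k$ for large $k$, then for
$\ell\ge0$,
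\begin{equation}\label{eq:chung}
\limsup_k a_k/\alpha_k^\ell\le c^{-1}\limsup_ke_k/\alpha_k^\ell .
\end{equation}
It follows on dividing by $\alpha_{k+1}^\ell$, since
$(\alpha_k/\alpha_{k+1})^\ell=1+o(\alpha_k)$ and $\sum_k\alpha_k=\infty$.

\begin{lemma}\label{l:moments}
We have $\E[I_k\norm{x_k}^2]\le C\alpha_k$,
$\sum_{i=K}^k\E[I_id_i]\le Ck^{1-\beta}$, and $\E[I_k\norm{\zeta_k}^2]\to0$.
\end{lemma}
\begin{proof}
Lemma~\ref{l:step} with $y=0$ and inequality~\eqref{eq:growth} give
\begin{equation}\label{eq:contract}
\E_k\norm{x_{k+1}}^2\le(1-c\alpha_k)\norm{x_k}^2+C\alpha_k^2\quad\text{on }\{\tau>k\}.
\end{equation}
As $I_{k+1}\le I_k$, the first claim follows from~\eqref{eq:chung}. The third then
follows from Lemma~\ref{l:errors}(c) and bounded convergence.

For the second, let $a_i=\E[I_id_i^2]\le C\alpha_i$. Lemma~\ref{l:step} with
$y=y_i$ and Assumption~\ref{a:manifold}(i) give
$a_{i+1}\le a_i-2\mu\alpha_i\E[I_id_i]+C\alpha_i^2$. Dividing by $\alpha_i$ and
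summing,
\[
2\mu\sum_{i=K}^k\E[I_id_i]\le\frac{a_K}{\alpha_K}
+\sum_{i=K+1}^ka_i\Big(\frac1{\alpha_i}-\frac1{\alpha_{i-1}}\Big)+C\sum_{i=K}^k\alpha_i
=O(\log k)+O(k^{1-\beta}).\qedhere
\]
\end{proof}

\begin{proposition}\label{p:expansion}
Let Assumptions~\ref{a:mean} and~\ref{a:manifold} hold, and let $x_k\to0$ almost
surely. For every $\beta\in(\frac12,1)$,
\[
\sum_{i=1}^kx_i=-H^\dagger\sum_{i=1}^k(\xi_i+b_i)+o_P(\sqrt k).
\]
\end{proposition}
\begin{proof}
The preceding lemmas apply with $p=2$. On $\{\tau=\infty\}$, divide
\eqref{eq:recursion} by the stepsize and sum by parts:
\[
\sum_{i=K}^k(H\theta_i+\xi_i+\zeta_i+b_i+R_i)
=\frac{\theta_K}{\alpha_K}-\frac{\theta_{k+1}}{\alpha_k}
+\sum_{i=K+1}^k\theta_i\Big(\frac1{\alpha_i}-\frac1{\alpha_{i-1}}\Big).
\]
Since $\E[I_i\norm{\theta_i}]\le C\sqrt{\alpha_i}$, the right side, restricted to
this event, has $L^1$ norm $O(k^{\beta/2})$. The martingale
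$\sum_{i=K}^kI_i\zeta_i$ has second moment $o(k)$. Finally,
Lemmas~\ref{l:errors} and~\ref{l:moments} give
$\sum_{i=K}^k\E[I_i(\norm{R_i}+\norm{x_i-\theta_i})]=O(k^{1-\beta})$. Each of
these errors is $o_P(\sqrt k)$, as is the sum of the terms with $i<K$.
\end{proof}

Lemmas~\ref{l:errors}(a) and~\ref{l:moments} also give
\begin{equation}\label{eq:biassum}
\sum_{i=K}^k\E[I_i\norm{b_i}]\le\sum_{i=K}^k\E[I_i\omega_i]+Ck^{1-\beta}.
\end{equation}
When $\beta(1-1/p)\ge\frac12$, Lemma~\ref{l:errors}(b) shows that the right side
is $o(\sqrt k)$. Proposition~\ref{p:expansion} and the central limit theorem for
the i.i.d.\ vectors $\xi_i$ now prove Theorem~\ref{t:general}.\qed

\section{Proof of Theorem~\ref{t:nonsingular}}\label{app:nonsingular}

We keep the notation of Appendix~\ref{app:general}. By \eqref{eq:biassum}, it
suffices to show that $\sum_{i=K}^k\E[I_i\omega_i]=o(\sqrt k)$.

As $\Sigma\succ0$, there are $T_0,c_0>0$ with
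$\E[\ip e{g_i\opt}^2\ind{G_i\le T_0}]\ge4c_0$ for all unit vectors $e$. Choose
$\delta_0$ small and $K$ large enough that
$\chi(\delta_0+\sqrt{\alpha_K})\le c_0$ and $\sqrt{\alpha_K}\le\delta$. We have
$-\Delta_i/\alpha_i=g_i\opt+W_i$ and
$\E_i[\Delta_i]=-\alpha_i(\nabla F(x_i)+b_i)$ on $\{\tau>i\}$. On that event,
Lemma~\ref{l:errors} and the triangle inequality in $L^2$ therefore give
\begin{equation}\label{eq:elliptic}
\E_i\big[\Delta_i\Delta_i^\top\ind{G_i\le T_0}\big]\succeq c_0\alpha_i^2\,\mathrm{Id},
\qquad\norm{\E_i[\Delta_i]}\le C\alpha_i(\norm{x_i}+\sqrt{\alpha_i}).
\end{equation}

The next lemma is the main step. Its proof adapts the classical method of bounding
occupation times of a diffusion by applying It\^o's formula to a convex function,
as in Tanaka's formula and Krylov's estimates~\cite{Kr}.

\begin{lemma}\label{l:occupation}
Let $k\ge K$, $\alpha=\alpha_k$, and $\alpha T_0\le r\le\sqrt\alpha$. For every
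fixed $s$,
\[
\sum_{i=k}^{2k-1}\E[I_i\,\omega(x_i,r;s)]\le Ckr\Big(\frac{J(s)}{\sqrt\alpha}+L(s)+G(s)\Big),
\]
where $C$ does not depend on $s$, $r$, or $k$.
\end{lemma}

We prove the lemma in Section~\ref{app:occupation}. To finish the theorem, let
$T_0\le T\le\alpha^{-1/2}$. By independence,
\[
\sum_{i=k}^{2k-1}\E[I_i\omega_i]
=\int\sum_{i=k}^{2k-1}\E\big[I_i\,\omega(x_i,\alpha_iG(s);s)\big]\ind{\alpha_iG(s)\le\delta}\,dP(s).
\]
We split the integral into three parts, using that $\omega$ is monotone in $r$.
\begin{itemize}[leftmargin=*]
\item The set $\{G\le T\}$ contributes at most $Ck\alpha T$, by
Lemma~\ref{l:modulus}(b).
\item On $\{T<G\le\alpha^{-1/2}\}$, Lemma~\ref{l:occupation} with $r=\alpha G$
bounds the integrand by $Ck(\sqrt\alpha JG+\alpha(L+G)G)$.
\item On $\{G>\alpha^{-1/2}\}$ the same bound holds, because each summand is at
most $2J+4\alpha LG$ and $J\le\sqrt\alpha JG$.
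\end{itemize}
Consequently,
\[
\frac1k\sum_{i=k}^{2k-1}\E[I_i\omega_i]
\le C\Big(\alpha T+\sqrt\alpha\,T^{2-p}\,\E[JG^{p-1}\ind{G>T}]+\alpha\Big).
\]
Take $T=\epsilon\alpha^{-1/(2p-2)}$ with $\epsilon\in(0,1)$, let $k\to\infty$, and
then let $\epsilon\to0$. The left side is $o(\alpha_k^{(2p-3)/(2p-2)})$, which is
$o(k^{-1/2})$ when $\beta\ge\frac{p-1}{2p-3}$. Summing over the blocks that start
at $K,2K,4K,\dots$ proves the theorem.\qed

\subsection{Proof of Lemma~\ref{l:occupation}}\label{app:occupation}

Fix $s$ and suppress it in $G$, $J$, and $L$. Put $\Lambda=L+2G/\delta$ and
\[
\tilde f(x)=\inf_y\{f(y;s)+G\norm{x-y}\}-\ip{f'(0;s)}x.
\]
This function is convex and $2G$-Lipschitz, and it equals
$f(x;s)-\ip{f'(0;s)}x$ on $U$. Its subgradients at any $x\in\R^n$ have norm at
most $J+\Lambda\norm x$: use Assumption~\ref{a:jump} inside $U$ and the Lipschitz
bound outside.

Let $\rho$ be the probability density proportional to $e^{-\norm z/r}$, and define
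\[
\psi(x)=\int\big(\tilde f(x+z)-\tilde f(z)\big)\rho(z)\,dz.
\]
Then $\psi$ is convex and $\psi(0)=0$. It is $C^2$ because $\nabla\tilde f$ is
bounded and $\nabla\rho$ is integrable. Since
$\int\norm z\rho(z)\,dz=nr\le n\sqrt\alpha$,
\begin{equation}\label{eq:psi}
\norm{\nabla\psi(x)}\le J+\Lambda(\norm x+n\sqrt\alpha),\qquad
|\psi(x)|\le J\norm x+C\Lambda(\norm x^2+\alpha).
\end{equation}

We need two properties of the Hessian of $\psi$. First, if $\norm\Delta\le r$,
then $\rho(z-\Delta)\ge e^{-1}\rho(z)$. Hence $\psi(\cdot+\Delta)-e^{-1}\psi$ is
convex, that is,
\begin{equation}\label{eq:harnack}
\nabla^2\psi(x+\Delta)\succeq e^{-1}\nabla^2\psi(x)\quad\text{for }\norm\Delta\le r.
\end{equation}
Second, for a constant $c$ depending only on $n$,
\begin{equation}\label{eq:trace}
\tr\nabla^2\psi(x)\ge c\,\omega(x,r;s)/r\quad\text{for }\norm x\le\delta.
\end{equation}
To see this, let $\tilde g=f'(x;s)-f'(0;s)$ and
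$\tilde D(z)=\tilde f(x+z)-\tilde f(x)-\ip{\tilde g}z\ge0$. Differentiating the
kernel and using its symmetry,
\[
\tr\nabla^2\psi(x)=\frac1r\int\frac{\ip{\nabla\tilde f(x+z)-\tilde g}z}{\norm z}\rho(z)\,dz
\ge\frac1r\int\frac{\tilde D(z)}{\norm z}\rho(z)\,dz .
\]
On the ball of radius $2r$ we have $\tilde D=D(x,\cdot;s)$, so
$\tilde D(z_0)=r\omega(x,r;s)$ at some $z_0$ in that ball. By convexity,
$\tilde D\ge\tilde D(z_0)$ on a halfspace whose boundary contains $z_0$. The part
of this halfspace within distance $r$ of $z_0$ has $\rho$-mass at least $c$, and
$\norm z\le3r$ there. This proves~\eqref{eq:trace}.

Now let $k\le i<2k$, so that $\alpha/2\le\alpha_i\le\alpha$, and work on
$\{\tau>i\}$. If $G_i\le T_0$, then $\norm{\Delta_i}\le r$. Taylor's formula,
\eqref{eq:harnack}, and convexity thus give
\[
\psi(x_{i+1})-\psi(x_i)\ge\ip{\nabla\psi(x_i)}{\Delta_i}
+\frac1{2e}\Delta_i^\top\nabla^2\psi(x_i)\Delta_i\,\ind{G_i\le T_0}.
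\]
Take expectations, apply \eqref{eq:elliptic} and~\eqref{eq:trace}, and sum over
$i$:
\begin{align*}
\frac{c\alpha^2}r\sum_{i=k}^{2k-1}\E[I_i\,\omega(x_i,r;s)]
&\le\E\big[I_k(\psi(x_{\tau\wedge2k})-\psi(x_k))\big]\\
&\quad+C\alpha\sum_{i=k}^{2k-1}\E\big[I_i\norm{\nabla\psi(x_i)}(\norm{x_i}+\sqrt\alpha)\big].
\end{align*}
By \eqref{eq:psi} and Lemma~\ref{l:moments}, the last term is at most
$Ck\alpha^2(J/\sqrt\alpha+\Lambda)$. Summing \eqref{eq:contract} and using
$k\alpha\ge\alpha_0$ gives
$\E[I_k\norm{x_{\tau\wedge2k}}^2]\le C(\alpha+k\alpha^2)\le Ck\alpha^2$. The first
term on the right is therefore at most
\[
C(J\sqrt k\,\alpha+\Lambda k\alpha^2)\le Ck\alpha^2(J/\sqrt\alpha+\Lambda).
\]
Multiplying by $r/(c\alpha^2)$ proves the lemma.\qed

\section{Proofs of the results in Section~\ref{sec:sharp}}\label{app:lower}

In each problem below, $x\opt=0$ is the unique minimizer and subgradients at $x$
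have second moment at most $C(1+\norm x^2)$. Lemma~\ref{l:step} gives
\[
\E_k\norm{x_{k+1}}^2\le(1+C\alpha_k^2)\norm{x_k}^2-2\alpha_k(F(x_k)-F(0))+C\alpha_k^2.
\]
By the Robbins--Siegmund theorem~\cite{RS}, almost surely $\norm{x_k}$ converges
and $\sum_k\alpha_k(F(x_k)-F(0))<\infty$. Hence $x_k\to0$ almost surely for every
model.

We also use the following \emph{counting bound}. If $\P(A_i)\ge\frac12$ for all
large $i$, then for large $k$, with probability at least $\frac13$, at least a
quarter of the events $A_i$ with $k/2<i\le k$ occur. This holds because the
fraction that occur lies in $[0,1]$ and has mean at least $\frac12$.

\subsection{Proof of Theorem~\ref{t:lower}(a)}

Since $\beta<\frac{p-1}{2p-3}$, we may choose $a\in(0,\frac1{p-1})$ with
$\kappa=\beta(1-a/2)<\frac12$. Let $c_a=(1+a)/2$. With probability $\frac12$ each,
the loss is
\[
|t|^{-a}(x-t)_+,\ \text{ where $t$ has density $c_a|t|^a$ on $[-1,1]$},
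\qquad\text{or}\qquad c_a(1-x)_+.
\]
Then $F'(x)=c_ax/2$ on $(-1,1)$ and $\Sigma>0$. Also $\E[G^p]<\infty$, because
$a(p-1)<1$.

When $|x_k|\le\delta$ and $\alpha_k\le\frac12$, the second loss produces an exact
gradient step. Formula~\eqref{eq:hinge} then gives
\[
-b_k=\frac{c_a}2\int_{-1}^{x_k}\Big(1-\frac{(x_k-t)|t|^a}{\alpha_k}\Big)_+dt\ge0.
\]
By Lemma~\ref{l:moments}, there is $A\ge1$ with
$\P(|x_k|\le A\sqrt{\alpha_k})\ge\frac12$ for all large $k$. On this event,
consider $t$ with $0\le x_k-t\le\alpha_k^{1-a/2}/(4A)$. Such $t$ satisfy
$|t|\le2A\sqrt{\alpha_k}$, so the integrand is at least $\frac12$. Thus
$-b_k\ge c\alpha_k^{1-a/2}$ on the event.

The counting bound shows that $-\sum_{i\le k}b_i\ge ck^{1-\kappa}-O_P(1)$ with
probability at least $\frac13$. Since $\sum_{i\le k}\xi_i=O_P(\sqrt k)$,
Proposition~\ref{p:expansion} gives the result.\qed

\subsection{Proof of Theorem~\ref{t:lower}(b)}

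We use coordinates $x=(u,v)$ and put gradient noise at the solution only in the
$u$ direction. Steep kinks then accumulate in the thin region that the iterates
visit, and they bias $v$. We first record that the noisy coordinate does
fluctuate. This is a weak form of the classical limit theorem for the last
iterate~\cite{Fa}.

\begin{lemma}\label{l:spread}
Let $\lambda>0$. Suppose that, for each large $K$, a scalar sequence satisfies
\[
u_{k+1}=(1-\lambda\alpha_k)u_k-\alpha_k(\xi_k+\zeta_k+e_k)\quad\text{on }\{\tau>k\}.
\]
Suppose the $\xi_k$ are i.i.d., bounded, centered, and of positive variance, that
$\E_k[\zeta_k]=0$ and $\E[I_k\zeta_k^2]\to0$, and that
$\E[I_k|e_k|]=o(\sqrt{\alpha_k})$. Then there is $c>0$ with
$\P(|u_k|\ge c\sqrt{\alpha_k})\ge\frac12$ for all large $k$.
\end{lemma}
\begin{proof}
Choose $K$ with $\P(\tau=\infty)\ge\frac34$ and $\lambda\alpha_K\le\frac12$. Let
$w_{ik}=\alpha_i\prod_{l=i+1}^k(1-\lambda\alpha_l)$. By \eqref{eq:chung},
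$\sum_iw_{ik}I_i\zeta_i$ has second moment $o(\alpha_k)$, and
$\sum_iw_{ik}I_ie_i$ has $L^1$ norm $o(\sqrt{\alpha_k})$. The contribution of
$u_K$ decays faster than any power of $k$. On $\{\tau=\infty\}$ we thus have
\[
u_{k+1}=-\sum_{i=K}^kw_{ik}\xi_i+o_P(\sqrt{\alpha_k}).
\]
The last $\lfloor1/\alpha_k\rfloor$ weights are each at least $c\alpha_k$, so
$\sum_iw_{ik}^2\ge c\alpha_k$. By \eqref{eq:chung},
$\sum_iw_{ik}^3=O(\alpha_k^2)$. Lyapunov's central limit theorem applies to the
standardized sum, and the claim follows for small $c$.
\end{proof}

\paragraph{The problem.}
Since $\beta<\frac p{2p-2}$, we may choose $a$ and $\gamma$ with
\[
0<a<\frac1{p-1},\qquad\frac2{1+a}<\gamma<\frac1\beta .
\]
Then $\gamma\in(1,2)$ and $\sigma=1-1/\gamma\in(0,\frac12)$. Let $Q$ be the
uniform law of $(t,\eta)$ on $(0,1)\times(-1,1)$, and define
\[
z(x)=\eta t^\sigma u-v-t,\qquad\Psi(x)=\int z(x)_+\,dQ,\qquad m(x)=Q(z(x)>0).
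\]

For every $x$, the variable $z(x)$ has a density under $Q$ bounded by $3$. Indeed,
on $\{t\ge|u|^\gamma\}$ we have $\partial_tz\le-\frac12$, so this region
contributes at most $2$. Integrating first over $\eta$, the remaining region
contributes at most $\int_0^{|u|^\gamma}(2t^\sigma|u|)^{-1}dt=\gamma/2\le1$.

It follows that $m$ is $3$-Lipschitz in $v$ and that
$\nabla\Psi(x)=\int\nabla z\,\ind{z(x)>0}\,dQ$, where
$1\le\norm{\nabla z}\le\sqrt2$. The indicators at $x$ and $x'$ differ only if
$|z(x)|\le\sqrt2\norm{x-x'}$, so $\nabla\Psi$ is $12$-Lipschitz. Also $\Psi(0)=0$
and $\nabla\Psi(0)=0$. Hence
\[
q(x)=16\norm x^2-\Psi(x)
\]
is convex, has a $32$-Lipschitz gradient, has minimum $q(0)=0$, and satisfies
$\partial_vq=32v+m$.

The sampled loss has one of three types, each with probability $\frac13$:
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item $w\,z(x)_+$, where $w=t^{-a}/(1+a)$ and $(t,\eta)$ has law $w^{-1}dQ$;
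\item $q(x)$;
\item $\frac12(u\pm1)^2$, with a uniform sign.
\end{enumerate}
Then $F(x)=\frac{16}3\norm x^2+\frac16(u^2+1)$, so
$H=\operatorname{diag}(11,\frac{32}3)$ and $R_k=0$. As before, $\E[G^p]<\infty$.
Only the third type has a nonzero gradient at the origin, so the $v$ component of
$\xi_k$ vanishes. Lemmas~\ref{l:errors} and~\ref{l:moments} show that the $u$
component of~\eqref{eq:recursion} satisfies the hypotheses of
Lemma~\ref{l:spread}.

\paragraph{The bias.}
For large $k$ and $\norm{x_k}\le\delta$, the second type contributes $O(\alpha_k)$
to $b_k$ by Lemma~\ref{l:modulus}, and the third type does not move $v$. By
\eqref{eq:hinge}, the $v$ component of $b_k$ is $\frac13B_k+O(\alpha_k)$, where
\[
B_k=\int\ind{z(x_k)>0}\Big(1-\frac{z(x_k)}{w\alpha_k\norm{\nabla z}^2}\Big)_+dQ\ge0.
\]
Proposition~\ref{p:expansion} therefore gives
\begin{equation}\label{eq:vsum}
\sum_{i=1}^kB_i=-32\sum_{i=1}^kv_i+o_P(\sqrt k).
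\end{equation}

Put $N(x)=|u|^\gamma+v_-$ and $N_k=N(x_k)$. Young's inequality
$t^\sigma|u|\le\sigma t+|u|^\gamma/\gamma$ gives $z(x)\le N(x)-t/2$. Thus $z(x)>0$
forces $t<2N(x)$ and $z(x)\le N(x)$. This has two consequences:
\begin{equation}\label{eq:m}
m(x)\le2N(x),\qquad\text{and}\qquad B_k\ge\tfrac12m(x_k)\ \text{ if }N_k^{1+a}\le\alpha_k/8.
\end{equation}
For the second, note that $z/w=(1+a)t^az\le4N_k^{1+a}$ wherever $z>0$.

Next we show that
\begin{equation}\label{eq:mlower}
v+8m(x)\ge|u|^\gamma/48\quad\text{whenever }N(x)\le1.
\end{equation}
Suppose first that $v\le0$. With probability at least $\frac14$ we have
$\eta u\ge|u|/2$, and then $z(x)>0$ for all $t<\max\{v_-,|u|^\gamma/4\}$. So
$m(x)\ge\frac14\max\{v_-,|u|^\gamma/4\}$, which implies~\eqref{eq:mlower}. If
$v>0$, then $m(u,v)\ge m(u,0)-3v\ge|u|^\gamma/16-3v$, which also implies it.

Combining \eqref{eq:m} and~\eqref{eq:mlower}, we obtain for large $k$
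\begin{equation}\label{eq:pointwise}
v_k+16B_k\ge\frac{|u_k|^\gamma}{48}-N_k\ind{N_k^{1+a}>\alpha_k/8}.
\end{equation}
When the indicator is one, this holds because $B_k\ge0$ and
$v_k\ge|u_k|^\gamma-N_k$.

\paragraph{The last term is negligible.}
Losses of the first and third types never decrease $v$. Consider a step from $x$
to $x'=(u',v')$ on the loss $q$, with stepsize $\alpha\le\frac1{64}$. Since
$q\ge\norm{\nabla q}^2/64$, the truncated model takes a gradient step, and
\eqref{eq:m} gives
\[
v'_-\le(1-30\alpha)v_-+2\alpha\norm x^\gamma .
\]
The proximal model has $(1+32\alpha)v'=v-\alpha m(x')$ and
$\norm{x'}\le\norm x$, so
\[
(1+30\alpha)v'_-\le v_-+2\alpha\norm x^\gamma .
\]
In both cases $v'_-\le(1-\alpha)v_-+2\alpha\norm x^\gamma$.

Let $j=2/\gamma\in(1,1+a)$. Convexity of the $j$th power gives
$(v'_-)^j\le(1-\alpha)v_-^j+4\alpha\norm x^2$. Averaging over the three types and
using Lemma~\ref{l:moments},
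\[
\E[I_{k+1}(v_{k+1})_-^j]\le(1-\alpha_k/3)\,\E[I_k(v_k)_-^j]+C\alpha_k^2.
\]
By \eqref{eq:chung} and Lemma~\ref{l:moments}, $\E[I_kN_k^j]\le C\alpha_k$.
Therefore
\[
\E\big[I_kN_k\ind{N_k^{1+a}>\alpha_k/8}\big]\le C\alpha_k^{1-\frac{j-1}{1+a}}
=o(\alpha_k^{1/j})=o(\alpha_k^{\gamma/2}),
\]
where we used $1<j<1+a$.

\paragraph{Conclusion.}
Let $\kappa=\beta\gamma/2<\frac12$. Summing \eqref{eq:pointwise} and substituting
\eqref{eq:vsum},
\[
-511\sum_{i=1}^kv_i\ge\frac1{48}\sum_{i=1}^k|u_i|^\gamma-o_P(k^{1-\kappa}).
\]
By Lemma~\ref{l:spread} and the counting bound,
$\sum_{i\le k}|u_i|^\gamma\ge ck^{1-\kappa}$ with probability at least $\frac13$
for large $k$. This proves the theorem.\qed

\subsection{Proof for Example~\ref{ex:c2}}\label{app:c2}

The iteration is $x_{k+1}=(1-\alpha_k)x_k-\alpha_k(S_k+h(x_k))$. The bound
$\E[I_kx_k^2]\le C\alpha_k$ uses only quadratic growth, so it holds here.
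Summation by parts, as in Proposition~\ref{p:expansion}, gives
\[
\sum_{i=1}^k\big(x_i+S_i+h(x_i)\big)=o_P(\sqrt k).
\]
For each $\epsilon>0$ we have $0\le h(x)\le\epsilon|x|+C_\epsilon x^2$, so
$\E[I_kh(x_k)]=o(\sqrt{\alpha_k})$ and Lemma~\ref{l:spread} applies. By the
counting bound, $\sum_{i\le k}h(x_i)\ge ck^{1-\beta/2}/\log k$ with probability at
least $\frac13$. This is of larger order than $\sqrt k$, so $\sqrt k\,\bar x_k$ is
not tight.\qed

\begin{thebibliography}{99}\small

\bibitem{AD} H.~Asi and J.~C. Duchi. Stochastic (approximate) proximal point
methods: Convergence, optimality, and adaptivity. \emph{SIAM J. Optim.}, 29(3),
2019. Numbering follows arXiv:1810.05633.

\bibitem{AD2} H.~Asi and J.~C. Duchi. The importance of better models in
stochastic optimization. \emph{Proc. Natl. Acad. Sci.}, 116(46), 2019.

\bibitem{CCZ} H.~Cardot, P.~C\'enac, and P.-A. Zitt. Efficient and fast estimation
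of the geometric median in Hilbert spaces with an averaged stochastic gradient
algorithm. \emph{Bernoulli}, 19(1), 2013.

\bibitem{CFTZ} X.~Chen, O.~Fu, J.~Tu, and Y.~Zhang. Subgradient methods for
nonsmooth sample average approximation. arXiv:2611.02534, 2026.

\bibitem{Ch} K.~L. Chung. On a stochastic approximation method. \emph{Ann. Math.
Statist.}, 25(3), 1954.

\bibitem{DD} D.~Davis and D.~Drusvyatskiy. Stochastic model-based minimization of
weakly convex functions. \emph{SIAM J. Optim.}, 29(1), 2019.

\bibitem{DDJ} D.~Davis, D.~Drusvyatskiy, and L.~Jiang. Asymptotic normality and
optimality in nonsmooth stochastic approximation. \emph{Ann. Statist.}, 52(4),
2024. Numbering follows arXiv:2301.06632.

\bibitem{DDP} D.~Davis, D.~Drusvyatskiy, and C.~Paquette. The nonsmooth landscape
of phase retrieval. \emph{IMA J. Numer. Anal.}, 40(4), 2020.

\bibitem{DR18} J.~C. Duchi and F.~Ruan. Stochastic methods for composite and
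weakly convex optimization problems. \emph{SIAM J. Optim.}, 28(4), 2018.

\bibitem{DR21} J.~C. Duchi and F.~Ruan. Asymptotic optimality in stochastic
optimization. \emph{Ann. Statist.}, 49(1), 2021.

\bibitem{Fa} V.~Fabian. On asymptotic normality in stochastic approximation.
\emph{Ann. Math. Statist.}, 39(4), 1968.

\bibitem{Ha} S.~J. Haberman. Concavity and estimation. \emph{Ann. Statist.},
17(4), 1989.

\bibitem{Kr} N.~V. Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.

\bibitem{LLW} Y.~Lee, S.~Lee, and J.-H. Won. Statistical inference with implicit
SGD: proximal Robbins--Monro vs.\ Polyak--Ruppert. In \emph{Proc. 39th
International Conference on Machine Learning}, 2022.

\bibitem{Ni} W.~Niemiro. Asymptotics for $M$-estimators defined by convex
minimization. \emph{Ann. Statist.}, 20(3), 1992.

\bibitem{PJ} B.~T. Polyak and A.~B. Juditsky. Acceleration of stochastic
approximation by averaging. \emph{SIAM J. Control Optim.}, 30(4), 1992.

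\bibitem{RS} H.~Robbins and D.~Siegmund. A convergence theorem for non negative
almost supermartingales and some applications. In \emph{Optimizing Methods in
Statistics}. Academic Press, 1971.

\bibitem{TA} P.~Toulis and E.~M. Airoldi. Asymptotic and finite-sample properties
of estimators based on stochastic gradients. \emph{Ann. Statist.}, 45(4), 2017.

\end{thebibliography}

\end{document}
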